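# ON THE COMPUTER GENERATION OF LOG-CONCAVE RANDOM VECTORS WITH A GIVEN CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many values of its characteristic function are needed to generate a random vector $X$ of $\mathbb R^d$ within a fixed total variation error. Suppose that $E|X|^2\le d$ and that $X$ has a density $e^{-V}$ with $0\le\nabla^2V\le\kappa I$, where $\kappa>1$ is fixed. We give an algorithm that uses $\exp(O(d^{3/4}\log d))$ evaluations and arithmetic operations. If also $\nabla^2V\ge I$, its cost falls to $\exp(O(\sqrt d\log d))$. On this smaller class every algorithm needs $\exp(c\sqrt d)$ evaluations, even if it is given exact values at adaptively chosen complex points, and every exact generator needs an exponential expected number in the worst case.

## 1. INTRODUCTION

Suppose that a random vector $X$ of $\mathbb R^d$ has to be simulated, and that all we have is a subprogram for its characteristic function $\phi(t)=Ee^{it\cdot X}$. For $d=1$, Devroye [1] derived a dominating curve from $\phi$ and combined rejection with Fourier inversion. Later work removed the need for an exact integral under further conditions [2], gave other dominating curves [3], and controlled the error of numerical inversion [4].

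These methods rest on one-dimensional integrals, and a product quadrature rule in $d$ variables has exponentially many nodes. Brück [5] avoids inversion by training a neural network on $\phi$. His guarantee is in a kernel metric, and concerns an exact minimizer of the training loss.

In this note we show that the exponential cost can be avoided for all log-concave densities with bounded curvature and a bounded second moment per coordinate, if a small total variation error is allowed. When the curvature is also bounded away from zero, we determine the logarithm of the cost up to a factor $\log d$. We know of no earlier subexponential upper bound or superpolynomial lower bound for this problem.

Several tools are borrowed. The algorithm splits the density as in Eldan's stochastic localization [6], and estimates integrals with random frequencies as in [7]. It then runs a reversed diffusion [8, 9] whose drift is fitted by score matching [10]. Inequality 1 below is known. It builds on a log-convexity theorem of Klartag and Putterman [11] and was announced by Bizeul and Klartag; see [12] and [13, Theorem 40]. We include its short proof. The lower bound uses a rank argument in the spirit of [14], and hides random directions in a normal law as in [15].

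## 2. MAIN RESULTS

For $0\le\alpha\le1\le\kappa$, let $\mathcal C(d,\alpha,\kappa)$ be the class of densities $f=e^{-V}$ on $\mathbb R^d$ with $V\in C^2$,
$$\alpha I\le\nabla^2V\le\kappa I,\qquad E|X|^2\le d .$$
A *generator* knows the class and may evaluate $\phi$ at points of its choice. Its *error* is the largest total variation distance (TV) between the law of its output and $f$, over all $f$ in the class. Real arithmetic, elementary functions and uniform random variates have unit cost.

**THEOREM 1.** *Let $0<\varepsilon\le1/2$ and*
$$k=\frac1\varepsilon\min\Big(\frac{\kappa\sqrt d}{\alpha},\ \sqrt\kappa\,d^{3/4}\Big),$$
*where the first entry is infinite if $\alpha=0$. There is a generator for $\mathcal C(d,\alpha,\kappa)$ with error at most $\varepsilon$ that uses at most $(\kappa d/\varepsilon)^{Ck}$ operations and evaluations of $\phi$ at real points. The constant $C$ is universal.*

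**THEOREM 2.** *Let $\kappa>1$. Consider generators for $\mathcal C(d,1,\kappa)$ with error at most $\varepsilon$ that use at most $N$ evaluations. They may be arbitrary randomized Borel procedures, and may receive exact values of $\phi$ at adaptively chosen points of $\mathbb C^d$.*

*(a) There are positive $c,\varepsilon_0,d_0$, depending only on $\kappa$, such that $N\ge\exp(c\sqrt d/\varepsilon)$ whenever $d\ge d_0$ and $d^{-1/2}\le\varepsilon\le\varepsilon_0$.*

*(b) For every fixed $\varepsilon<1$ there is $c=c(\kappa,\varepsilon)>0$ such that $N\ge\exp(c\sqrt d)$ for all large $d$.*

Thus, for fixed $\kappa>1$ and $0<\varepsilon<1$, the optimal number of evaluations on $\mathcal C(d,1,\kappa)$ is $\exp(d^{1/2+o(1)})$. We prove Theorem 1 here and Theorem 2 in Section 3.

We write $\gamma$ for the standard normal law or density, and $G$ for a vector with this law. The polynomials of degree at most $n$ form the space $\mathcal P_n$. The Poincaré, logarithmic Sobolev, concentration and hypercontractive inequalities that we use, and Bochner's formula, can be found in [16].

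### Generation from moments

Let $Y$ have density $e^{-V}$ with $V\in C^2$ and $I\le\nabla^2V\le\lambda I$. Let $Y_s$ be the Ornstein–Uhlenbeck process started at $Y$, with semigroup $P_s$ and generator $\mathcal L=\Delta-x\cdot\nabla$. Thus $Y_s$ is distributed as $e^{-s}Y+\sqrt{1-e^{-2s}}\,G$. Its law $\mu_s$ has density
$$e^{-V_s}=\rho_s\gamma,\qquad \rho_s=e^{-U_s}=P_s\rho_0 .$$
Prékopa's theorem, and two differentiations of Mehler's formula for $P_s$, give
$$0\le\nabla^2U_s\le e^{-2s}(\lambda-1)I. \tag{1}$$

Fix $s_0\ge0$ and a continuous function $u$ of polynomial growth. For $s>s_0$, put
$$u_s(x)=E\big[u(Y_{s_0})\mid Y_s=x\big]=P_{s-s_0}(u\rho_{s_0})(x)/\rho_s(x).$$
Norms and inner products at time $s$ are those of $L^2(\mu_s)$. The derivatives of $u_s$ and $V_s$ are expressed through conditional moments, and grow polynomially in $x$, locally uniformly in $s>s_0$ (compare [11, Lemma 2.2]). This justifies the differentiations and partial integrations below.

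Set $L_s=\Delta-\nabla V_s\cdot\nabla$ and $\Box_s=\mathcal L-2\nabla U_s\cdot\nabla$. Then $\partial_su_s=\Box_su_s$. Since $\mathcal L+\Box_s=2L_s$, we also have
$$\frac d{ds}\int F_s\,d\mu_s=\int(\partial_sF_s-\Box_sF_s)\,d\mu_s .$$
Take $F_s=u_sg_s$, where $g$ is a second function like $u$, and then $F_s=|\nabla u_s|^2$. This gives
$$\frac d{ds}\langle u_s,g_s\rangle=-2\langle\nabla u_s,\nabla g_s\rangle=2\langle u_s,L_sg_s\rangle, \tag{2}$$
$$\frac d{ds}\|\nabla u_s\|^2=-2\int\Big(\|\nabla^2u_s\|_F^2+\nabla u_s\cdot(I+2\nabla^2U_s)\nabla u_s\Big)d\mu_s\le-2\|L_su_s\|^2. \tag{3}$$
The last step uses (1) and Bochner's formula, according to which $\|L_su_s\|^2$ is the same integral with $I+\nabla^2U_s$ in place of $I+2\nabla^2U_s$.

**Inequality 1.** *If $u$ is orthogonal to $\mathcal P_n$ in $L^2(\mu_{s_0})$, then $\|u_s\|\le e^{-(n+1)(s-s_0)}\|u\|$.*

*Proof.* Assume $u\ne0$. Then $A(s)=\|u_s\|^2>0$, because $P_s$ is injective. By (2) and (3),
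$$(A')^2=4\langle u_s,L_su_s\rangle^2\le4A\|L_su_s\|^2\le AA''.$$
Hence $\log A$ is convex.

Since $U_0$ is convex, $u\rho_{s_0}\in L^2(\gamma)$, and this function is orthogonal to $\mathcal P_n$ in $L^2(\gamma)$. By the Hermite expansion and hypercontractivity,
$$\|P_{s-s_0}(u\rho_{s_0})\|_{L^4(\gamma)}=O(e^{-(n+1)s}).$$
Jensen's inequality gives $1/\rho_s\le\exp(P_sU_0)\le\exp(C(1+e^{-2s}|x|^2))$, which is bounded in $L^2(\gamma)$ for large $s$. By the Cauchy–Schwarz inequality, $A(s)=O(e^{-2(n+1)s})$.

The convex function $\log A(s)+2(n+1)s$ is therefore bounded above, and so it is nonincreasing. To finish, note that $A(s)\le\|u\|^2$ for all $s>s_0$. ∎

**Inequality 2.** *Let $n\ge1$, and let $D_s$ be the squared distance in $L^2(\mu_s)$ from $\nabla V_s$ to the vector fields with components in $\mathcal P_n$. For every $\eta>0$,*
$$\eta\sum_{j\ge1}D_{j\eta}\le 2\big(1+(n+1)\eta\big)\frac{\lambda^2d}{(n+1)^2}.$$

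*Proof.* Fix a coordinate $l$, and let $g_s=E[\partial_lU_0(Y)\mid Y_s=\cdot\,]$. The identity $\partial_lP_s=e^{-s}P_s\partial_l$ shows that $g_s=e^s\partial_lU_s$. Thus $\|\nabla g_s\|\le\lambda$ by (1), and (3) gives
$$\int_0^\infty\|L_sg_s\|^2ds\le\lambda^2/2. \tag{4}$$

For $s_0>0$, let $u$ be $g_{s_0}$ minus its projection on $\mathcal P_n$. Since $\partial_lV_{s_0}=x_l+e^{-s_0}g_{s_0}$, coordinate $l$ contributes at most $\|u\|^2$ to $D_{s_0}$.

The product $\langle u_s,g_s\rangle$ tends to $0$ as $s\to\infty$. As $s\downarrow s_0$ it tends to $\langle u,g_{s_0}\rangle=\|u\|^2$, because the conditional variances given $Y_s$ vanish in the mean. By (2) and Inequality 1,
$$\|u\|\le2\int_{s_0}^\infty e^{-(n+1)(s-s_0)}\|L_sg_s\|\,ds,$$
and therefore
$$\|u\|^2\le\frac4{n+1}\int_{s_0}^\infty e^{-(n+1)(s-s_0)}\|L_sg_s\|^2ds .$$
Sum over $s_0=j\eta$, using $\eta\sum_{j\eta\le s}e^{-(n+1)(s-j\eta)}\le\eta+1/(n+1)$ and (4). Then sum over $l$. ∎

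**LEMMA 1.** *There is a universal constant $C_1$ with the following property. Let $Y$ be as above, let $n\ge1$, and let $W$ be an integer no smaller than $2$, $d$, $n$, $\lambda$ and $(E|Y|^2)^{1/2}$. Suppose that the moments $EY^\beta$, $|\beta|\le2n$, are known to within $W^{-C_1n}$. Then $W^{O(n)}$ operations suffice to generate a vector whose law is within TV distance $2\lambda\sqrt d/n$ of that of $Y$.*

*Proof.* We first compute the projection of $\partial_lV_s$ on $\mathcal P_n$. Its coefficients solve a linear system with matrix $\Gamma=(EY_s^{\beta+\beta'})$ and right-hand side
$$E\big[\partial_lV_s(Y_s)Y_s^\beta\big]=\beta_l\,EY_s^{\beta-e_l}.$$
The system has size $W^{O(n)}$. Its entries are known linear combinations of the moments of $Y$, with coefficients of total size $W^{O(n)}$. By concentration, $\|\Gamma\|\le W^{O(n)}$.

To bound $\Gamma^{-1}$, we show by induction on $n$ that
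$$\|\partial_lp\|\le\sqrt{\lambda n}\,\|p\|,\qquad p\in\mathcal P_n .$$
Let $q=\partial_lp$ and $q^*=-\partial_lq+q\,\partial_lV_s$. Partial integration, (1) and the induction hypothesis give
$$\|q^*\|^2=\|\partial_lq\|^2+\int q^2\,\partial_l^2V_s\,d\mu_s\le\lambda n\|q\|^2 .$$
Since $\|q\|^2=\langle p,q^*\rangle$, the claim follows.

Now integrate Taylor's formula $\partial^\beta p(0)=\sum_{\beta'}\partial^{\beta+\beta'}p(x)(-x)^{\beta'}/\beta'!$ against $\mu_s$. It shows that every coefficient of $p$ is at most $W^{O(n)}\|p\|$. Hence $\|\Gamma^{-1}\|\le W^{O(n)}$. If $C_1$ is large, the system with the approximate moments thus yields a polynomial field $S_s$ within $W^{-2}$ of the projection of $\nabla V_s$. Consequently
$$\|\nabla V_s-S_s\|^2\le D_s+W^{-4}.$$

Put $\eta=1/(10W^3)$, $a=e^{-\eta}$ and $b=1-a^2$. Generate $Z_W$ with law $\gamma$. For $s=W,W-\eta,\dots,\eta$, set
$$Z_{s-\eta}=\frac{Z_s-bS_s(Z_s)}a+\sqrt b\,G, \tag{5}$$
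with a new $G$ each time. Return $Z_0$.

We compare this chain with $Y_W,Y_{W-\eta},\dots,Y_0$ by the chain rule for relative entropy. For the starting laws, the logarithmic Sobolev inequality gives the bound
$$\tfrac12\|\nabla U_W\|^2\le\tfrac12e^{-2W}\|\nabla U_0\|^2\le W^2e^{-2W}\le0.3\,W^{-2}.$$
Here we used $\|\nabla U_0\|^2=E\Delta V(Y)-2d+E|Y|^2\le2W^2$.

Given $Y_s=y$, the vector $Y_{s-\eta}$ has density proportional to $\exp(-U_{s-\eta}(x)-|x-ay|^2/2b)$. Its mean is $(y-b\nabla V_s(y))/a$. Compare it first with the normal law that has this mean and covariance $bI$. The gradient of the log likelihood ratio is $-\nabla U_{s-\eta}$ minus its conditional mean. The logarithmic Sobolev and Poincaré inequalities, both with constant $b$, bound the relative entropy by $b^2\lambda^2d/2\le2\eta^2\lambda^2d$.

Replacing $\nabla V_s$ by $S_s$ adds $(b/2a^2)|\nabla V_s(y)-S_s(y)|^2$, and $b/2a^2\le1.1\eta$. By Inequality 2, the total relative entropy is at most
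$$\frac{0.3}{W^2}+\frac{\lambda^2d}{5W^2}+1.1\Big(\frac{2.1\lambda^2d}{n^2}+\frac1{W^3}\Big)\le\frac{4\lambda^2d}{n^2}.$$
Pinsker's inequality completes the proof. ∎

### Composition and rejection

Now let $f\in\mathcal C(d,\alpha,\kappa)$. We write $f$, up to a small remainder, as a mixture of densities to which Lemma 1 applies. Define
$$\tau=\frac{\varepsilon k}d,\quad K=100k,\quad\lambda=\frac{3\kappa}{\alpha+\tau},\quad n=\Big\lceil\frac{4\lambda\sqrt d}\varepsilon\Big\rceil,\quad W=\Big\lceil\frac{40\kappa d}\varepsilon\Big\rceil .$$
The definition of $k$ gives $d^{-1/2}\le\tau\le\kappa$ and $\kappa\sqrt d/(\alpha+\tau)\le\varepsilon k$. Hence $n\le13k$, and both $n$ and $\lambda$ are at most $W$.

The usual mixture has weights $e^{\theta\cdot x-\tau|x|^2/2}$. Integrating these against $f$ by direct Monte Carlo inversion of $\phi$ produces a variance bound of order $e^{|\theta|^2/\tau}$, which is exponential in $d$ for typical $\theta$. We therefore replace the exponential by a bounded log-concave function with an explicit Fourier transform.

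With $\zeta$ standard normal and $\omega$ standard Cauchy, let
$$\psi(v)=e^{5K/2}Ee^{-|v+\sqrt K\zeta-3K|}=e^{5K/2}Ee^{i\omega(v-3K)-K\omega^2/2}. \tag{6}$$
As a normal convolution of a log-concave function, $\psi$ satisfies $0\le-(\log\psi)''\le1/K$. Put
$$m_\beta(\theta)=\int x^\beta\,\psi(\theta\cdot x)e^{-\tau|x|^2/2}f(x)\,dx,\qquad f_\theta(x)=\frac{\psi(\theta\cdot x)e^{-\tau|x|^2/2}f(x)}{m_0(\theta)}.$$
If $|\theta|^2\le\kappa K$, then
$$(\alpha+\tau)I\le-\nabla^2\log f_\theta\le3\kappa I. \tag{7}$$

**LEMMA 2.** *Let $\pi$ be the law of $\sqrt\tau\,G$, and let $Q(d\theta)=\mathbf 1\{|\theta|^2\le\kappa K\}\,m_0(\theta)\,\pi(d\theta)$. Then $\int f_\theta\,Q(d\theta)\le f$ pointwise, and $Q$ has mass at least $1-\varepsilon/20$.*

*Proof.* Two normal changes of measure give, with $\theta_x=\tau x+\sqrt\tau\,G$,
$$\int f_\theta(x)\,Q(d\theta)=f(x)\,E\Big[\mathbf 1\{|\theta_x|^2\le\kappa K\}\min\big(1,e^{2(2K-\theta_x\cdot x-\sqrt K\zeta)}\big)\Big].$$
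This is at most $f(x)$.

If $\tau|x|^2\le K$, then $\theta_x\cdot x+\sqrt K\zeta$ has mean at most $K$ and variance at most $2K$. It exceeds $2K$ with probability at most $2/K$. By Markov's inequality, the missing mass is at most
$$\frac{\tau d}K+\frac2K+\frac{\tau^2d+\tau d}{\kappa K}\le\frac{5\varepsilon k}K=\frac\varepsilon{20}.\qquad∎$$

The Hermite polynomials satisfy $EH_\beta(G)^2=\beta!$ and
$$E\big[H_\beta(G)e^{i\sqrt\tau G\cdot x}\big]=(i\sqrt\tau)^{|\beta|}x^\beta e^{-\tau|x|^2/2}.$$
Together with (6), this shows that $m_\beta(\theta)$ is the mean of
$$\operatorname{Re}\Big[e^{5K/2}(i\sqrt\tau)^{-|\beta|}H_\beta(G)\,e^{-3iK\omega-K\omega^2/2}\,\phi(\omega\theta+\sqrt\tau\,G)\Big], \tag{8}$$
where $G$ and $\omega$ are independent. For $|\beta|\le2n$, the second moment of (8) is at most $e^{5K}\tau^{-|\beta|}\beta!\le W^{O(k)}$. Let $\hat m_\beta$ be the average of $W^{\lceil C_2k\rceil}$ independent copies of (8), where $C_2$ is a large universal constant.

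*Algorithm*

(1) Generate $\theta$ with law $\pi$. If $|\theta|^2>\kappa K$, go to 1.

(2) Compute $\hat m_0(\theta)$, and generate $U$ uniform on $(0,1)$. If $Ue^{3K}>\hat m_0(\theta)$, go to 1.

(3) With new random numbers, compute $\hat m_\beta(\theta)$ for all $|\beta|\le2n$.

(4) Run the chain (5), taking $(\alpha+\tau)^{|\beta|/2}\hat m_\beta/\hat m_0$ as the moments. Exit with $Z_0/\sqrt{\alpha+\tau}$.

The algorithm exits with $0$ after $\lceil20e^{3K}/\varepsilon\rceil$ unsuccessful trials of steps 1 and 2, or if it meets a division by zero.

*Proof of Theorem 1.* The cost is $W^{O(k)}$, as required.

Call $\theta$ *good* if $|\theta|^2\le\kappa K$, $m_0(\theta)\ge\varepsilon/20$ and $\int|x|^2f_\theta\le20d/\varepsilon$. By Lemma 2 and Markov's inequality, the good points have $Q$-mass at least $1-0.15\varepsilon$.

We have $|\hat m_0|\le e^{3K}$ and $E|\hat m_0-m_0|\le\varepsilon/100$. Step 2 therefore accepts with probability $e^{-3K}E(\hat m_0)_+$, and $E(\hat m_0)_+$ is within $\varepsilon/100$ of $m_0$. It follows that the law of the accepted $\theta$ and the measure $Q$ have a common part, carried by good points, of mass at least $1-0.17\varepsilon$. Also, each trial succeeds with probability at least $e^{-3K}/2$, so the limit on trials is reached with probability at most $0.1\varepsilon$.

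Let $\theta$ be good, and let $Y$ be $\sqrt{\alpha+\tau}$ times a vector with density $f_\theta$. By (7), $Y$ satisfies the hypotheses of Lemma 1 with the present $\lambda,n,W$. We have $m_0\ge\varepsilon/20$ and $|m_\beta|\le W^{O(k)}$. By Chebyshev's inequality and a union bound, step 3 supplies the accuracy required by Lemma 1, except with probability $0.1\varepsilon$. When it does, the output is within TV distance $2\lambda\sqrt d/n\le\varepsilon/2$ of $f_\theta$.

Since $\int f_\theta\,Q(d\theta)\le f$, the law of the output and $f$ have a common part of mass at least $1-0.87\varepsilon$. ∎

*Remark 1.* Exact values of $\phi$ are not needed. The factor in front of $\phi$ in (8) has second moment $W^{O(k)}$, so evaluation errors up to $W^{-Ck}$ are harmless when $C$ is large.

*Remark 2.* The rejection stage costs $e^{O(\tau d/\varepsilon)}$ trials, while the degree $n$ is of order $\kappa\sqrt d/((\alpha+\tau)\varepsilon)$. The exponent $3/4$ comes from balancing these when $\alpha=0$.

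## 3. LOWER BOUNDS

Exact answers have infinite precision, so it is not enough to exhibit densities whose characteristic functions are close. We will hide a perturbation of $\gamma$ behind a much smaller random one. The following inequality says that no short combination of evaluations can separate the two.

**Inequality 3.** *Let $h(x)=\sum_{j=1}^qc_je^{z_j\cdot x}$ with $c_j\in\mathbb C$ and $z_j\in\mathbb C^d$, and let $\hat h(t)=\int h(x)e^{it\cdot x}d\gamma$. For every finitely supported positive measure $\Lambda$ on $\mathbb R^d$,*
$$\Big(\int|\hat h|\,d\Lambda\Big)^2\le q\iint\Big|\hat h\Big(\frac{t+t'}2\Big)\Big|^2e^{-|t-t'|^2/4}\,\Lambda(dt)\Lambda(dt').$$

*Proof.* We have $\hat h(t)=F(t)e^{-|t|^2/2}$, where $F$ is a sum of $q$ exponentials. Hence the matrix
$$A(t,t')=\sqrt{\Lambda\{t\}\Lambda\{t'\}}\;F\Big(\frac{t+t'}2\Big)e^{-(|t|^2+|t'|^2)/4}$$
has rank at most $q$. Its diagonal entries are $\Lambda\{t\}\hat h(t)$, and $\|A\|_F^2$ is the double integral. The sum of the moduli of the diagonal entries is at most the sum of the singular values, which is at most $\sqrt q\,\|A\|_F$. ∎

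*Proof of Theorem 2.* Put $\chi=(\kappa-1)/(\kappa+1)$. After a fixed change of scale, every even density $e^{-V}$ with $V\in C^2$ and $\|\nabla^2V-I\|\le\chi$ belongs to $\mathcal C(d,1,\kappa)$. We work with these densities.

Let $d^{-1/2}\le\delta\le\delta_0$, and set
$$a=\delta/\sqrt d,\qquad r=\chi/(256a).$$
We take $\delta_0=\delta_0(\kappa)$ small, so that in particular $ad=256\delta^2r/\chi\le r/1000$. Note that $\chi\sqrt d/(256\delta_0)\le r\le d$. Throughout, $d$ is large, so powers of $d$ are negligible against $e^{cr}$.

*Step 1: the perturbation.* Let $t_1,\dots,t_d$ be independent and uniform on $\{\pm\sqrt{r/d}\}^d$. Define
$$R(x)=\prod_{j=1}^d\big(1+a\cos(t_j\cdot x)\big)=1+\sum_{s\ne0}(a/2)^{|s|}\cos(t_s\cdot x).$$
Here $s$ ranges over $\{-1,0,1\}^d$, $|s|=\sum|s_j|$ and $t_s=\sum s_jt_j$. Let $f_R=R\gamma/Z_R$, where $Z_R=\int R\,d\gamma\ge1$.

A $d\times d$ matrix of independent signs has norm at most $8\sqrt d$ with probability at least $1-e^{-3d}$, by Hoeffding's inequality on a pair of $1/4$-nets. The second derivative of $\log(1+a\cos v)$ is at most $2a$ in modulus. On this event, therefore,
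$$\|\nabla^2\log R\|\le128ar=\chi/2. \tag{9}$$

Let $\Lambda=\sum_{s\ne0}(a/2)^{|s|}\,\mathrm{Law}(t_s)$, a measure of mass at most $e^{ad}$. Let $\Pi$ be the image of $e^{-|t-t'|^2/4}\Lambda(dt)\Lambda(dt')$ under $(t,t')\mapsto(t+t')/2$.

A nonempty sum of independent signs is nonzero with probability at least $1/2$. If the coordinates of a vector $t$ are independent such sums multiplied by $\sqrt{r/d}$, then
$$Ee^{-|t|^2/4}\le\Big(\frac{1+e^{-r/4d}}2\Big)^d\le e^{-r/10}. \tag{10}$$
Apply this to $t_s$, and to the difference of two independent vectors of that kind. We obtain
$$EZ_R-1\le e^{-r/12},\qquad\Pi(\mathbb R^d)\le e^{-r/12}. \tag{11}$$

*Step 2: the mask.* Let $\sigma=e^{r/48}$. With independent standard normal variables $\xi_u$, independent of $R$, put
$$w(x)=\sigma\sum_u\Pi\{u\}^{1/2}\xi_u\cos(u\cdot x).$$
This is a trigonometric polynomial with period $4\pi\sqrt{d/r}$ and degree at most $2d$ in each variable. Its frequencies have coordinates at most $d$ in modulus.

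Let $v$ be $w$ or one of its partial derivatives of order at most two. By (11), $v(x)$ has standard deviation at most $d^2e^{-r/48}$. The Cauchy–Schwarz inequality, applied to the Fourier coefficients of $v^d$, gives
$$\sup|v|\le(4d^2+1)^{1/2}\|v\|_{2d},$$
where the norm is taken on the normalized torus. Hence $E\sup|v|\le Cd^4e^{-r/48}$. With probability at least $1-e^{-r/200}$, all these suprema are at most $e^{-r/100}$.

On the other hand, $R\ge e^{-2ad}\ge e^{-r/500}$, and the first two derivatives of $\log R$ are bounded by a power of $d$. On the preceding event, $\log(1+w/R)$ and its Hessian are thus $O(e^{-r/200})$. If (9) also holds, the density $f_{R,w}$ proportional to $(R+w)\gamma$ lies in our class, and is within TV distance $O(e^{-r/200})$ of $f_R$.

*Step 3: the generator cannot see $R$.* Write $\langle h,g\rangle=\int hg\,d\gamma$. The characteristic function of $f_{R,w}$ at $z\in\mathbb C^d$ is
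$$\langle\cos(z\cdot x),R+w\rangle\,/\,\langle1,R+w\rangle .$$
Run the generator on these answers for all $R$ and $w$, stopping it after $N$ evaluations and using arbitrary fixed conventions when the input is not a valid density. Let $\nu_R$ be the law of its output for fixed $R$ and random $w$. Let $\nu_1$ be the same law with $R$ replaced by the constant $1$.

The answers are determined by $2N+1$ adaptively chosen real numbers $\langle h,R+w\rangle$, where $h$ is $1$ or the real or imaginary part of some $\cos(z\cdot x)$. Every real linear combination $h$ of these functions is even, and is a sum of at most $q=4N+1$ exponentials. For such an $h$,
$$\langle h,w\rangle=v_h\cdot\xi,\qquad v_h=\big(\sigma\,\Pi\{u\}^{1/2}\,\hat h(u)\big)_u .$$
Inequality 3 gives, for every fixed $h$ of this kind,
$$E_R|\langle h,R-1\rangle|\le\int|\hat h|\,d\Lambda\le\frac{\sqrt q}\sigma\,|v_h|. \tag{12}$$

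Subtract from each new $h$ a combination of the earlier ones, so that $v_h$ becomes orthogonal to the earlier vectors. If now $v_h=0$, then (12) shows that $\langle h,R+w\rangle=\langle h,1\rangle$ for all $R$ and $w$, and this query can be dropped. Otherwise, normalize to $|v_h|=1$. Given the past and the generator's own random numbers, the answer is then normal with variance $1$ and mean $\langle h,1\rangle+\langle h,R-1\rangle$.

Couple the runs for $R$ and for $1$, one answer at a time. The probability that they ever separate is at most $E\sum_i|\langle h_i,R-1\rangle|$, where the $h_i$ come from the run for $1$. These $h_i$ do not depend on $R$. So (12) yields, whenever $N\le e^{r/100}$,
$$E_R\,\mathrm{TV}(\nu_R,\nu_1)\le(2N+1)\sqrt{4N+1}/\sigma\le e^{-r/200}. \tag{13}$$
Together with Step 2, this shows that for a generator with error at most $\varepsilon$ and $N\le e^{r/100}$,
$$E_R\,\mathrm{TV}(\nu_1,f_R)\le\varepsilon+O(e^{-r/200}). \tag{14}$$

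*Step 4: the densities $f_R$ are far apart.* Let
$$p(x)=E\cos(t_1\cdot x)=\prod_l\cos\big(x_l\sqrt{r/d}\big).$$
As in (10), both $p(x)^2$ and $p(2x)^2$ have $\gamma$-integral at most $e^{-r/10}$. Let $T$ be the set where $|p(x)|$ and $|p(2x)|$ are both at most $e^{-r/40}$. Then $\gamma(T^c)\le2e^{-r/20}$.

Fix $x\in T$, and let $R'$ be an independent copy of $R$. Independence of the factors gives $E(R(x)-1)^2\le e^{\delta^2}-1+o(1)$. For small $\delta_0$, it follows that $P(R(x)<1/2)\le1/100$.

The difference $\log R(x)-\log R'(x)$ is a sum of $d$ independent symmetric terms. Each is bounded by $3a$, and each has variance at least
$$\frac{a^2}{(1+a)^2}\big(1+p(2x)-2p(x)^2\big)\ge\frac{a^2}2 .$$
The sum thus has variance at least $\delta^2/2$, and its fourth moment is at most four times the square of its variance. By the Paley–Zygmund inequality, its modulus is at least $\delta/2$ with probability at least $1/16$.

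Hence $|R(x)-R'(x)|\ge\delta/4$ with probability at least $1/16-2/100\ge1/25$. Integrating over $T$ and using (11), we get
$$E\,\mathrm{TV}(f_R,f_{R'})\ge\delta/400-e^{-r/12}.$$
For $\delta=1000\varepsilon$, this contradicts (14) and the triangle inequality. Thus $N>e^{r/100}$, which proves (a).

*Step 5: errors close to one.* Take $\delta=\delta_0$, and form the product of $J$ independent copies of the construction, for a fixed integer $J$. The dimension is now $Jd$; leftover coordinates can be taken standard normal.

One evaluation for the product is obtained from one evaluation for each block. Applying (13) to one block at a time, with the other blocks counted as part of the generator, we find that (14) holds for the product, with an error term $o(1)$.

For $|y|\le1/4$ we have $\sqrt{1+y}\le1+y/2-y^2/12$. This gives $E\sqrt{R(x)}\le e^{-\delta^2/40}$ for $x\in T$. Let $\bar R$ be the product of the $J$ functions $R$, and let
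$$B=\{x\in T^J:\bar R(x)\ge1\}.$$
By Markov's inequality, $E\nu_1(B)\le e^{-J\delta^2/40}$. Since $Z_{\bar R}\ge1$ and $\bar R\le e^{Jad}$ with each factor at most $e^{ad}$,
$$Ef_{\bar R}(B^c)\le\int_{T^J}E\sqrt{\bar R}\,d\gamma+J\gamma(T^c)e^{ad}(EZ_R)^{J-1}\le e^{-J\delta^2/40}+o(1).$$
So $E\,\mathrm{TV}(\nu_1,f_{\bar R})\ge1-2e^{-J\delta^2/40}-o(1)$. For large $J$ this contradicts (14), which proves (b). ∎

*Remark 3.* Suppose that an exact generator for $\mathcal C(d,1,\kappa)$, $\kappa>1$, uses at most $M$ evaluations on the average for every density in the class. Stopped after $M\sqrt d$ evaluations, it has error at most $d^{-1/2}$. Part (a) gives $M\ge e^{cd}/\sqrt d$ for large $d$. Hence no exact multivariate version of the method of [1] has subexponential expected cost on this class.

*Remark 4.* For $\kappa=2$, a known mode and error $1/10$, a subpolynomial number of evaluations of $V$ and $\nabla V$ suffices [17]. All our hard densities have their mode at $0$. The cost in Theorem 2 is therefore the cost of passing from $\phi$ to the density.

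## 4. IMPROVEMENTS AND EXAMPLES

*Example 1. Arbitrary log-concave laws.* Let $X$ be log-concave with $E|X|^2\le d$, with no smoothness assumed. For $0<\sigma\le1$, put $X_\sigma=\sqrt{1-\sigma^2}\,X+\sigma G$, with $G$ independent of $X$. This vector has characteristic function
$$\phi\big(t\sqrt{1-\sigma^2}\big)e^{-\sigma^2|t|^2/2},$$
and its density belongs to $\mathcal C(d,0,\sigma^{-2})$. Moreover, $E|X_\sigma-X|^2\le2\sigma^2d$. Theorem 1 generates $X_\sigma$ with error $\varepsilon$ at cost
$$\exp\Big(O\Big(\frac{d^{3/4}}{\sigma\varepsilon}\log\frac d{\sigma\varepsilon}\Big)\Big).$$
For fixed $\varepsilon$ and $\sigma=d^{-b}$ with $0<b<1/4$, the cost is subexponential, while the mean square perturbation per coordinate tends to zero.

*Example 2. Exponential tails.* Let $X'$ have independent coordinates with characteristic function $1/\cosh t$. Let $X''$ be any independent log-concave vector with $E|X''|^2\le d$. Then $(X'+X'')/\sqrt2$ has a density in $\mathcal C(d,0,\pi^2/2)$. It belongs to no class with $\alpha>0$, because its tails are not subgaussian. For fixed error, the $\exp(O(d^{3/4}\log d))$ bound applies.

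*Example 3. Sums.* Let $X_1,\dots,X_m$ be independent and centered, with a common density in $\mathcal C(d,\alpha,\kappa)$. Both bounds on the Hessian are preserved by orthogonal maps and by taking marginals. Hence $(X_1+\dots+X_m)/\sqrt m$ has a density in the same class. Its characteristic function is $\phi(t/\sqrt m)^m$, so the number of evaluations of $\phi$ in Theorem 1 does not depend on $m$.

Three questions remain open. We do not know whether the factor $\log d$ between the two bounds for $\alpha=1$ can be removed. For $\alpha=0$, we have located the exponent of $d$ only between $1/2$ and $3/4$. Finally, without an upper bound on the curvature, our subexponential bound applies to the smoothed vector of Example 1, and not to $X$ itself in total variation.
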